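# A DICHOTOMY FOR UNIFORM RATES OF ASYMPTOTIC REGULARITY OF BREGMAN RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a supercoercive convex function on a reflexive Banach space $X$ which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Consider the proximal point algorithm relative to $f$, with constant step size, for maximally monotone operators with a zero. We prove that it has a rate of asymptotic regularity depending only on $f$, the error and a norm bound for the starting point and a zero if, and only if, $X$ is finite-dimensional or $f$ is quadratic. In these two cases we give explicit rates. In all other cases the known uniform rates of metastability cannot be replaced by a uniform rate of convergence, however large. This applies already to $f(x)=\frac12\|x\|^2+x_1^4$ on $\ell_2$.

**Keywords:** Bregman firmly nonexpansive mappings, proximal point algorithm, asymptotic regularity, metastability, proof mining

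**MSC2020 Classification:** 47J25, 47H05, 46B07, 03F10.

## 1. Introduction

If $A$ is a maximally monotone operator on a Hilbert space with a zero $p$, the proximal point algorithm $x_{n+1}=(I+A)^{-1}x_n$ satisfies $\|x_n-x_{n-1}\|\le\|x_0-p\|/\sqrt n$ (see [5], and [9] for the optimal constant). One therefore knows in advance, independently of $A$, from which index on the iterates are approximate fixed points. In Banach spaces, the algorithm is run with the resolvent $(\nabla f+A)^{-1}\circ\nabla f$ relative to a convex function $f$ [3, 8]. Its steps still tend to zero, but their lengths need not decrease.

The quantitative theory of such iterations is due to Pischke and Kohlenbach [14], who build on [10]. Their Theorem 5.1 and Corollary 5.2 give a uniform rate of metastability, that is, a bound on the position of some long interval of small steps. They obtain a full rate when the mapping is also nonexpansive for the Bregman distance or for the norm, which Bregman resolvents in general are not. This leaves open for which $f$ a full uniform rate exists.

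We answer this question for all functions satisfying the assumptions of the convergence theorems in [14]: a uniform rate exists exactly when the space is finite-dimensional or $f$ is quadratic. In infinite dimension, it thus exists only for the classical Hilbert space algorithm, and it is destroyed as soon as $f$ fails to be quadratic on a single line. On a space which is not isomorphic to a Hilbert space, no choice of $f$ in this class helps.

Rates for Bregman methods under additional regularity assumptions on the problem are given in [1, 2]. The closest negative result known to us is that of Cai et al. [6], who prove slow last-iterate convergence for optimistic multiplicative weights and related methods in matrix games. Their examples use trajectories close to the boundary of the simplex. Here $f$ is finite everywhere, and may be smooth and strongly convex.

The counterexamples start with a very slow motion whose speed is doubled many times, with a bounded total loss of energy. The doubling is performed by one nonquadratic direction of $f$, much as a nonlinear capacitor moves power between harmonics (Manley and Rowe [12]). The idea of designing an energy cascade is familiar from [7, 18], and our removal of nonresonant terms is a normal form computation. The main difficulty is that the same direction has to serve in all stages, while monotonicity constrains every pair of times. We use random frequencies to keep the stages from interfering, and Dvoretzky's theorem to store the energy in between.

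## 2. Preliminaries

### 2.1. Convex functions and Bregman distances

Throughout, $X$ is a real reflexive Banach space. Hilbert space norms are written $|\cdot|$.

**Definition 2.1.** A convex function $f:X\to\mathbb R$ is *admissible* if it is bounded on bounded sets, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and, uniformly for $x,k$ in any bounded set, the quantity $f(x+k)+f(x-k)-2f(x)$

1. is $o(\|k\|)$ as $k\to0$,
2. is bounded away from $0$ if $\|k\|$ is.

It is *quadratic* if it is a continuous polynomial of degree at most two.

Conditions (1) and (2) express uniform Fréchet differentiability and total convexity on bounded sets, so these are the assumptions of [14, Theorem 6.1]. We use the following facts from [14, Sections 2 and 3]. The gradient $\nabla f$ is a bijection with inverse $\nabla f^*$, and both maps are bounded and uniformly continuous on bounded sets. The Bregman distance $D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$ satisfies
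$$D_f(z,y)+D_f(y,x)-D_f(z,x)=\langle z-y,\nabla f(x)-\nabla f(y)\rangle.\tag{2.1}$$
Bounds on $\|x\|$ and $D_f(x,y)$ yield a bound on $\|y\|$. Finally, there are positive moduli $\rho,P,\omega^{\nabla f}$ such that for $\|x\|,\|y\|\le b$:
$$\begin{aligned}D_f(x,y)<\rho(\varepsilon,b)&\ \to\ \|x-y\|<\varepsilon,\\ \|x-y\|<P(\varepsilon,b)&\ \to\ D_f(x,y)<\varepsilon,\\ \|x-y\|<\omega^{\nabla f}(\varepsilon,b)&\ \to\ \|\nabla f(x)-\nabla f(y)\|<\varepsilon.\end{aligned}$$

### 2.2. Uniform rates

A map $T:X\to X$ is *Bregman firmly nonexpansive* if
$$\langle Tx-Ty,\nabla f(Tx)-\nabla f(Ty)\rangle\le\langle Tx-Ty,\nabla f(x)-\nabla f(y)\rangle\quad\text{for all }x,y.$$
For maximally monotone $A:X\to2^{X^*}$, the resolvent $\mathrm{Res}^f_A:=(\nabla f+A)^{-1}\circ\nabla f$ is such a map, and its fixed points are the zeros of $A$ [3, 4].

**Definition 2.2.** A class of maps $T:X\to X$ has a *uniform rate of asymptotic regularity* if for all $\varepsilon,b>0$ there is an $N$ such that, for all $T$ in the class and all $x_0,p\in\overline B_b(0)$ with $Tp=p$,
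$$\forall n\ge N\ \big(\|T^nx_0-T^{n-1}x_0\|<\varepsilon\big).$$

The number $N$ may depend on $X$ and $f$ in any way, and need not be computable. Our main result is the following.

**Theorem 2.3.** *For admissible $f$, the following are equivalent:*

1. *The Bregman firmly nonexpansive maps have a uniform rate of asymptotic regularity.*
2. *The resolvents $\mathrm{Res}^f_A$ of maximally monotone operators have a uniform rate of asymptotic regularity.*
3. *$X$ is finite-dimensional or $f$ is quadratic.*

Clearly (1) implies (2). Section 3 shows that (3) implies (1), and Sections 4–7 show that (2) implies (3).

## 3. Rates in the quadratic and the finite-dimensional case

Let $T$ be Bregman firmly nonexpansive with $Tp=p$. Put $x_n:=T^nx_0$ and $v_n:=\nabla f(x_{n-1})-\nabla f(x_n)$. Then
$$\langle x_m-x_n,v_m-v_n\rangle\ge0,\qquad\langle x_n-p,v_n\rangle\ge0\qquad(m,n\ge1).\tag{3.1}$$
By (2.1), $D_f(p,x_n)+D_f(x_n,x_{n-1})\le D_f(p,x_{n-1})$. So there are $\beta,B>0$, depending only on $f$ and a bound for $\|p\|,\|x_0\|$, with
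$$\sum_nD_f(x_n,x_{n-1})\le\beta,\qquad\|x_n\|\le B.$$
The first part of the next result is classical [5]. The second uses total boundedness in the spirit of [11], but searches backwards from the last iterate.

**Proposition 3.1.** *Let $f$ be admissible and $\varepsilon>0$.*

1. *If $f$ is quadratic, then $\|x_n-x_{n-1}\|<\varepsilon$ for all $n>\beta/\rho(\varepsilon,B)$.*
2. *If $\dim X=d<\infty$, then $\|x_n-x_{n-1}\|<\varepsilon$ for all $n>L_Q$, where $\eta:=\rho(\varepsilon/2,B)$, $Q:=\lceil(1+2B/P(\eta/2,B))^d\rceil$, $L_0:=1$ and*
$$L_{j+1}:=L_j+1+\left\lceil\frac{\beta}{\rho\big(\omega^{\nabla f}(\eta/(4BL_j),B),B\big)}\right\rceil.$$

*Proof.* (1) Here $2D_f$ is the square of a Hilbert space distance. By (3.1) with $m=n+1$ and the Cauchy–Schwarz inequality, $D_f(x_n,x_{n-1})$ is nonincreasing. It is therefore at most $\beta/n$.

(2) Put $m_0:=n-1$. Fewer than $L_{j+1}-L_j$ indices $m$ satisfy $\|v_m\|\ge\eta/(4BL_j)$. So for each $j<Q$ there is an $m_{j+1}\in[n-L_{j+1},n-L_j)$ with $\|v_{m_{j+1}}\|<\eta/(4BL_j)$. By a volume comparison, there are $j<l\le Q$ with $D_f(x_{m_l},x_{m_j})<\eta/2$. By (2.1) and (3.1), for all $i\ge1$,
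$$D_f(x_{m_l},x_i)-D_f(x_{m_l},x_{i-1})\le\langle x_{m_l}-x_i,v_{m_l}\rangle\le\eta/(2L_j).$$
Hence $D_f(x_{m_l},x_i)<\eta$ for $m_j\le i\le n$. In particular, $x_{n-1}$ and $x_n$ both have distance less than $\varepsilon/2$ from $x_{m_l}$. □

## 4. Reduction to a function of two variables

For a sequence $(y_i)$, write $\Delta y_i:=y_i-y_{i-1}$.

**Definition 4.1.** A *strict chain* for a differentiable convex function $F$ is a sequence $x_0,\dots,x_n$ such that, with $y_i:=\nabla F(x_i)$,
$$\langle x_i-x_j,\Delta y_i-\Delta y_j\rangle<0\qquad(1\le i<j\le n).$$
We say that $F$ has *late steps* if, for some $b,\varepsilon>0$, there are arbitrarily long strict chains in $\overline B_b(0)$ with $\|\Delta x_n\|>\varepsilon$.

Being a strict chain depends only on the restriction of $F$ to the affine hull of the points.

**Lemma 4.2.** *If an admissible $f$ has late steps, then its resolvents have no uniform rate of asymptotic regularity.*

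*Proof.* The pairs $(x_i,-\Delta y_i)$ of a strict chain form a monotone set. Extend it to a maximally monotone operator and add the normal cone of $\overline B_{b+1}(0)$. The sum $A$ is maximally monotone with bounded domain, so it has a zero, which lies in $\overline B_{b+1}(0)$ [16]. As $y_{i-1}\in y_i+Ax_i$, we have $x_i=\mathrm{Res}^f_Ax_{i-1}$ for $1\le i\le n$. □

**Definition 4.3.** A *model* is a convex function $\Phi(\xi,u)=\varphi(\xi,|u|)$ on $\mathbb R\oplus\ell_2$ whose gradient is Lipschitz on bounded sets and which has the following properties.

1. Each $\varphi(\xi,\cdot)$ is strictly increasing on $[0,\infty)$, and $\varphi(0,r_*)=0$ for some $r_*>0$.
2. There are Lipschitz functions $\lambda>0$ and $a$ near $(0,0)\in\mathbb R^2$, with $a(0,0)=0$, such that
$$\nabla\Phi(\xi,u)=\lambda(\xi,\sigma)\,\big(a(\xi,\sigma),u\big)$$
whenever $\xi$ and $\sigma:=\Phi(\xi,u)$ are small.
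3. For one of the two functions $W(\theta)=\cos\theta\pm\sin2\theta$ and some $c,C>0$, every small $\delta>0$ admits a $z$ with $|z|\le C\delta^{2/3}$ and
$$c\delta^3\le\Pi:=-\frac{\delta}{2\pi}\int_0^{2\pi}a\big(z+\delta W(\theta),0\big)\sin\theta\,d\theta\le C\delta^2.$$

The number $\Pi$ will be the rate at which energy moves from the first harmonic of $W$ to the second. It vanishes if $a(\cdot,0)$ is affine.

**Lemma 4.4.** *Let $h$ be a nonquadratic function on an open interval with locally Lipschitz derivative. Then there is a point $\xi_*$ such that property (3) holds with $h'(\xi_*+\cdot)$ in place of $a(\cdot,0)$.*

The proof is given in the appendix. Sections 5–7 establish the following result.

**Proposition 4.5.** *For every model $\Phi$ there are $b,\varepsilon>0$ and arbitrarily long sequences $Y_0,\dots,Y_n\in\overline B_b(0)$ with $|\Delta Y_n|>\varepsilon$ and*
$$\langle\nabla\Phi(Y_i)-\nabla\Phi(Y_j),\Delta Y_i-\Delta Y_j\rangle<0\qquad(1\le i<j\le n).$$

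We first show that this suffices.

*Proof of Theorem 2.3, (2)⇒(3), from Proposition 4.5.* Let $\dim X=\infty$ and let $f$ be nonquadratic. By Lemma 4.2, it is enough to show that $f$ has late steps.

*Step 1: rotational symmetry.* A continuous function which is quadratic on every line is quadratic. So $t\mapsto f(x_*+te)$ is nonquadratic for some $x_*$ and some unit vector $e$. Let $e^*$ be a norming functional for $e$.

By Dvoretzky's theorem, $\ker e^*$ contains 2-isomorphic copies of all $\ell_2^N$. By Milman's concentration theorem, any given number of functions with a given Lipschitz constant on the sphere of $\ell_2^N$ are simultaneously almost constant on the sphere of some $m$-dimensional subspace, provided $N$ is large enough (see [13] for both results). Apply this to the functions $v\mapsto f(x_*+te+rv)$, with $(t,r)$ in a fine net of $[-m,m]^2$. We obtain linear maps $U_m:\ell_2^m\to\ker e^*$ with $|v|\le\|U_mv\|\le2|v|$ such that
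$$f_m(t,v):=f(x_*+te+U_mv)$$
is within $1/m$ of a function of $(t,|v|)$ for $|t|,|v|\le m$.

By the Arzelà–Ascoli theorem, a subsequence of $(f_m)$ converges, for finitely supported $v$, to a function $F(t,v)=\psi(t,|v|)$ on $\mathbb R\oplus\ell_2$. Since $\|te+U_mv\|\ge(|t|+|v|)/3$, the conditions of Definition 2.1 pass to $F$. Moreover, $\psi(\cdot,0)$ is nonquadratic.

If $F$ has late steps, so does $f$. Indeed, after a rotation a given chain lies in $\mathbb R\oplus\ell_2^{n+1}$. On this space, convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients [15, Theorem 25.7]. So the chain is strict for some $f_m$.

*Step 2: a Lipschitz gradient.* For $\tau>0$, restrict $F$ to an affine subspace by setting
$$G(t,v):=F\big(t,(\tau,\tau t,v)\big)=\psi\Big(t,\sqrt{\tau^2+\tau^2t^2+|v|^2}\Big).$$
Pointwise limits of quadratic functions are quadratic, so we can fix $\tau$ such that $G(\cdot,0)$ is nonquadratic. The function $G$ is admissible, and it suffices to show that it has late steps.

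On bounded sets, the square root is strongly convex, and $\partial_2\psi(t,r)$ is bounded away from $0$ for $r\ge\tau$. Hence $G$ is strongly convex on bounded sets. Its conjugate $G^*(\xi,u)=\psi^*(\xi,|u|)$ is therefore strictly convex and supercoercive, with a gradient which is Lipschitz on bounded sets.

*Step 3: a level set which is not an ellipsoid.* On the open convex set $\{(\xi,s):s>\psi^*(\xi,0)\}$, define $\Theta(\xi,s):=r^2$, where $\psi^*(\xi,r)=s$. By the implicit function theorem, $\nabla\Theta$ is locally Lipschitz.

Suppose that $\Theta$ is quadratic on every nonvertical line. Then its third directional derivatives vanish as distributions for an open set of directions, so $\Theta$ is a quadratic polynomial. By supercoercivity, it has no term $s^2$. The coefficient of $s$ is then an affine function of $\xi$ which is positive on $\mathbb R$, so it is constant. Solving for $s$ shows that $G^*$, and hence $G$, is quadratic. This is a contradiction.

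So $h(\xi):=-\Theta(\xi,p\xi+q)/2$ is nonquadratic for some $p,q\in\mathbb R$. Take $\xi_*$ from Lemma 4.4. Choose $c_0>0$ with $c_0^2<-2h(\xi_*)$, put $c_1:=-h'(\xi_*)/c_0$, and define
$$L(\xi,u):=\big(\xi_*+\xi,(c_0+c_1\xi,u)\big),\qquad\Phi(\xi,u):=G^*(L(\xi,u))-p(\xi_*+\xi)-q.$$
Then $\Phi=\varphi(\xi,|u|)$. For small $\xi$, its zero set is given by $\tilde h(\xi)+|u|^2/2=0$, where
$$\tilde h(\xi):=h(\xi_*+\xi)+(c_0+c_1\xi)^2/2,\qquad\tilde h(0)<0,\qquad\tilde h'(0)=0.$$
Put $r_*:=(-2\tilde h(0))^{1/2}$. Near $(0,r_*)$, the map $(\xi,r)\mapsto(\xi,\varphi)$ is bi-Lipschitz, so $\lambda:=\partial_2\varphi/r$ and $a:=\partial_1\varphi/\lambda$ are Lipschitz functions of $(\xi,\varphi)$. Differentiating along the zero set gives $a(\cdot,0)=\tilde h'$, which differs from $h'(\xi_*+\cdot)$ by an affine function. Thus $\Phi$ is a model.

For $(Y_i)$ as in Proposition 4.5, the points $x_i:=\nabla G^*(LY_i)$ satisfy $\nabla G(x_i)=LY_i$ and form a strict chain for $G$. They are uniformly bounded, and $|\Delta x_n|$ is bounded below because $\nabla G$ is uniformly continuous on bounded sets. □

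## 5. Pulses, frequencies and time scales

We first construct a chain in continuous time. For a function $F$ of time and a pair of times $s,t$, write $[F]:=F(s)-F(t)$. The *defect* of a curve $w$ in a Hilbert space is
$$\langle[w],[\dot w]\rangle=\tfrac12(\partial_s+\partial_t)|[w]|^2.$$
Defects add under orthogonal sums. Complex Hilbert spaces are regarded as real ones.

### 5.1. Pulses

**Lemma 5.1.** *Let $g:\mathbb R\to\mathbb C$ be smooth with compact support, put $g^\tau:=g(\cdot-\tau)$, and let $e\ge0$ have bounded variation. The curve $w(t):=\sqrt{2e(\cdot)}\,g(t-\cdot)\in L^2(\mathbb R;\mathbb C)$ satisfies*
$$\langle[w],[\dot w]\rangle=\int|[g^\tau]|^2\,de(\tau),\qquad\langle w(t),\dot w(t)\rangle=\int|g^\tau(t)|^2\,de(\tau).$$

*Proof.* We have $\frac12|[w]|^2=\int e(\tau)|[g^\tau]|^2d\tau$. On $|[g^\tau]|^2$, the operator $\partial_s+\partial_t$ acts as $-\partial_\tau$. Now integrate by parts. The second identity is proved in the same way. □

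We call this curve the *store* with pulse $g$ and content $e$.

From now on, let $g(t)$ be a constant multiple of $t\exp(-1/(1-t^2))$ on $(-1,1)$ and zero elsewhere, with $\int g^2=1$. Put
$$g_k(t):=2^{-k/2}g(2^{-k}t),\qquad\phi(\ell):=\int g(\tau)g(\tau+\ell)\,d\tau.$$
Then $0\le1-\phi(\ell)\le C\min\{1,\ell^2\}$. For every interval $I\subseteq[-1,1]$ of length one,
$$\int_I|g(\tau)-g(\tau+\ell)|^2d\tau\ge c\min\{1,\ell^2\}.\tag{5.1}$$
This is clear for small and for large $|\ell|$. For the remaining $\ell$ it follows by compactness, as the integral does not vanish. If it did, analytic continuation to an endpoint of the overlap of the two supports would show that $g$ vanishes to infinite order inside $(-1,1)$.

### 5.2. Frequencies

The next lemma approximates $\phi$ by sums of pure tones which are far from resonating with each other. It is proved in the appendix.

**Lemma 5.2.** *For every sufficiently large $K$ there are numbers $\Omega_{k,j}\in[1/k,k]$, where $6^K\le k<6^{K+1}$ and $1\le j\le k^{12}$, with the following properties. Put*
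$$\nu_{k,j}:=2^{-k}\Omega_{k,j},\qquad S_k:=\sum_j\Omega_{k,j},\qquad\phi_k(\ell):=\frac1{S_k}\sum_j\Omega_{k,j}\cos(\Omega_{k,j}\ell).$$

1. *For $|\ell|\le2^k$, we have $|\phi_k(\ell)-\phi(\ell)|\le Ck^{-2}\min\{1,\ell^2\}$, with an absolute constant $C$.*
2. *For $(k,j)\ne(k',j')$, $n\in\{1,2\}$ and integers $m\ne0$, we have $|n\nu_{k',j'}/\nu_{k,j}-m|\ge6^{-30K}$.*

### 5.3. The time axis

Fix a model $\Phi$, a number $\mathcal E\in(0,1)$ and a power $k_0$ of $6$. We will choose $\mathcal E$ small and then $k_0$ large. Constants $c,C>0$ depend only on $\Phi$. The symbol $o(1)$ refers to $k_0\to\infty$ and is uniform in time.

For $k\ge k_0$ with $6^K\le k<6^{K+1}$, let $\delta_k:=2^{-6^K/100}$, and let $z_k,\Pi_k$ correspond to $\delta_k$ as in Definition 4.3(3). Put
$$N_k:=\left\lceil\frac{\mathcal E-k^{-1/2}}{\Pi_kS_k}\right\rceil,\qquad\mathcal E_k:=N_k\Pi_kS_k,\qquad T_k:=2^kN_k.$$
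For large $k_0$, we have
$$\begin{gathered}2^{-k/100}\le\delta_k\le2^{-k/600},\qquad20\le N_k\le\delta_k^{-3},\\ \tfrac34\mathcal E\le\mathcal E_k\le\mathcal E,\qquad ck^{-3/2}\le\mathcal E_{k+1}-\mathcal E_k\le Ck^{-3/2}.\end{gathered}\tag{5.2}$$

We subdivide $(-\infty,0]$ as follows.

- There is one *period* for each $k\ge k_0$. Period $k_0$ ends at $0$, and period $k+1$ immediately precedes period $k$. The periods with the same $K$ form an *epoch*.
- Period $k$ consists of $k^{12}+2$ consecutive *slots* of length $T_k$. The first and the last are denoted by $I_k^-$ and $I_k^+$. The others are called *blocks*, and the $j$-th block is assigned the frequency $\nu_{k,j}$.
- Each slot consists of $N_k$ *cells* of length $2^k$. Its first five and last five cells are *edge cells*.

Each slot $I$ gets a smooth window $0\le\chi_I\le1$. It rises from $0$ to $1$ in the third cell, falls back to $0$ in the third cell from the end, and is locally constant elsewhere. These ramps are rescaled copies of two fixed functions.

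Let $\omega(t):=2^{-k}$ in period $k$, except in its last cell, where $\omega$ increases linearly to $2^{1-k}$. Define
$$\kappa=\kappa(s,t):=\min\Big\{1,\Big|\int_s^t\omega\Big|\Big\}.$$
If $\kappa<1$, then $s,t$ lie in equal or adjacent cells, and $\kappa$ is comparable to $\omega(t)|s-t|$.

We write $A\lesssim B$ for $A\le Ck^CB$. Unless stated otherwise, $k$, $\delta=\delta_k$ and $\omega$ are evaluated at the time in question, and for a pair of times at the later one. By (5.2), $k^C\delta^\alpha=o(1)$ for every $\alpha>0$. We repeatedly use that, for $\alpha>0$ and $n\ge0$,
$$|F|\lesssim\delta^\alpha\omega^n\ \text{ and }\ |\dot F|\lesssim\delta^\alpha\omega^{n+1}\quad\text{imply}\quad|[F]|\lesssim\delta^\alpha\omega^n\kappa.$$

Errors are measured by the weight which in period $k$ is given by
$$\gamma_0:=2^{-k}\Big(\delta_k^{22/7}+\delta_k^{1/7}\mathbf 1_{\text{edge cells}}+k^{-2}N_k^{-1}\mathbf 1_{I_k^-\cup I_k^+}\Big).$$
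By (5.2), its integral over period $k$ lies between $2k^{-2}$ and $3k^{-2}$.

**Definition 5.3.** A function $R(s,t)$ is *negligible* if $|R|\le C(\gamma_0(s)+\gamma_0(t))\kappa^2$.

Define $\gamma\ge\gamma_0$, constant on each cell $Q$, by
$$\int_Q\gamma=\sum_{Q'}2^{-d(Q,Q')}\int_{Q'}\gamma_0,$$
where $d$ is the distance in the sequence of cells. Its integral over period $k$ is still comparable to $k^{-2}$. On each period, let $\Gamma$ be the multiple of $\gamma$ with integral $\mathcal E_{k+1}-\mathcal E_k$. Then
$$ck^{1/2}\gamma_0\le\Gamma\le Ck^{-3/2}\omega,\tag{5.3}$$
and the values of $\Gamma$ on adjacent cells are comparable. The construction will dissipate energy at the rate $\Gamma$, which by (5.3) dominates all negligible terms.

## 6. A cascade in continuous time

In a block with window $\chi$ and frequency $\nu$, set
$$\xi(t):=\chi(t)\big(z_k+\delta W(\nu t)\big),\qquad y(t):=2^k\nu\delta\,\chi(t)W'(\nu t).$$
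Both functions are zero outside the blocks. Note that $\dot\xi-\omega y=\dot\chi\,(z_k+\delta W(\nu t))$ is supported on the ramps.

The function $a(\xi(t),0)$ is only Lipschitz, so we approximate it. Let $\alpha_m$ be the Fourier coefficients of the $C\delta$-Lipschitz function $\theta\mapsto a(z_k+\delta W(\theta),0)$. Then $|\alpha_0|\le C\delta^{2/3}$, and $|\alpha_m|\le C\delta/|m|$ for $m\ne0$. Put $M:=\lceil\delta^{-3/2}\rceil$. The function
$$a(\xi(t),0)-\chi(t)\,a(z_k+\delta W(\nu t),0)$$
is supported on the ramps. Let $\tilde b$ be its mollification at the scale $2^k/M$, and define, blockwise,
$$\tilde a(t):=\tilde b(t)+\chi(t)\sum_{|m|\le M}\alpha_me^{\mathrm im\nu t}.$$
The $M$-th Fourier partial sum operator has norm $O(\log M)$ on $L^\infty$, and approximates 1-Lipschitz functions up to $O(M^{-1}\log M)$. Hence, for $0\le n\le3$,
$$\begin{gathered}|\xi^{(n)}|\lesssim\delta^{2/3}\omega^n,\qquad|y^{(n)}|\lesssim\delta\omega^n,\\ |\tilde a|\lesssim\delta^{2/3},\qquad|\dot{\tilde a}|\lesssim\delta^{2/3}\omega,\qquad|\tilde a-a(\xi,0)|\lesssim\delta^{13/6}.\end{gathered}\tag{6.1}$$
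Outside the first four and last four cells of the slots, we even have $|\dot\xi|+|\dot{\tilde a}|\lesssim\delta\omega$.

**Proposition 6.1.** *For large $k_0$, there is a smooth curve $w:(-\infty,0]\to\ell_2$ such that:*

1. *$|w|^2\le C\mathcal E$, $|w^{(n)}|\le C\omega^{n-1/20}$ for $n=1,2,3$, and $|\frac d{dt}\langle w,\dot w\rangle|=o(\omega^2)$.*
2. *$E(s,t):=[\tilde a][\dot\xi]+[y][\dot y]+\langle[w],[\dot w]\rangle\le-c(\Gamma(s)+\Gamma(t))\kappa^2$ for all $s,t$.*
3. *$\pi:=\tilde a\dot\xi+y\dot y+\langle w,\dot w\rangle$ satisfies $|\pi|\le C\Gamma$.*
4. *$|[w]|^2\ge\mathcal E$ if $s$ precedes period $k_0$ and $t$ lies in its last cell.*

*Proof.* The curve will be an orthogonal sum of three kinds of components, introduced in Steps 2–4.

*Step 1: decomposition into tones.* Let $(p,q)$ stand for either $(\tilde a,\xi)$ or $(y,y)$. Let $p_K,q_K$ be the restrictions to epoch $K$, extended by zero. The difference $[p][\dot q]-\sum_K[p_K][\dot q_K]$ vanishes unless $s,t$ lie in different epochs and $\kappa=1$. In that case it equals $-p(s)\dot q(t)-p(t)\dot q(s)$. The earlier value of $\delta$ is at most the sixth power of the later one. So the difference is $\lesssim\delta^4\omega$ in absolute value, and is negligible. We may therefore work in one epoch, charging all errors to cells of that epoch.

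In each block, $p$ and $q$ are by definition sums of *tones* $v=\beta(t)e^{\mathrm i\Omega t}$, where $\dot\beta$ is supported in edge cells. Here $\tilde b$ is included in the tone of frequency zero. Put $v^\flat:=\dot v-\mathrm i\Omega v=\dot\beta e^{\mathrm i\Omega t}$.

The tones $v$ of $p$ have frequencies $\Omega=m\nu$ with $|m|\le M$. With $A_v:=\delta^{2/3}$ for $m=0$ and $A_v:=\delta/|m|$ otherwise, they satisfy
$$|\beta|\lesssim A_v,\qquad|\beta^{(n)}|\lesssim A_vM^{n-1}\omega^n\quad(n=1,2,3).$$
The tones $v'$ of $q$ have frequencies $\Omega'\in\{0,\pm\nu,\pm2\nu\}$. For $\Omega'\neq0$, both $v'$ and its envelope $\beta'$ have $n$-th derivatives $\lesssim\delta\omega^n$ for $0\le n\le3$. Summing over all blocks of the epoch,
$$[p_K][\dot q_K]=[p_K]\Big[\sum v'^\flat\Big]+\sum_{v,\ v':\,\Omega'\ne0}\operatorname{Re}\big(\mathrm i\Omega'\,\overline{[v]}[v']\big).\tag{6.2}$$

Let $\omega_e$ be $\omega$ times the indicator function of the edge cells of the epoch, and put $V:=(\omega_e(s)+\omega_e(t))\kappa^2$. The first term in (6.2) is $\lesssim\delta^{4/3}V$ in absolute value, so it is negligible.

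*Step 2: nonresonant terms.* For each term of the sum in (6.2) with $\Omega\ne\Omega'$, put
$$\mu:=\frac{\Omega'}{\Omega-\Omega'},\qquad\theta:=\Big(\frac{\delta}{A_vM}\Big)^{1/2},\qquad w_{v,v'}:=|\mu|^{1/2}\big(\theta v+\operatorname{sgn}(\mu)\theta^{-1}v'\big).$$
We include this $\mathbb C$-valued curve in $w$. In its defect, substitute $\dot v=\mathrm i\Omega v+v^\flat$, and likewise for $v'$. The terms without $v^\flat$ and $v'^\flat$ add up to
$$\mu(\Omega'-\Omega)\operatorname{Re}\big(\mathrm i\,\overline{[v]}[v']\big)=-\operatorname{Re}\big(\mathrm i\Omega'\,\overline{[v]}[v']\big),$$
which cancels the given term. Since $\theta A_vM=\theta^{-1}\delta=(A_vM\delta)^{1/2}$, the remaining terms are $\lesssim|\mu|A_vM\delta\,V$ in absolute value.

To sum these errors, fix $v'$ and the block of $v$, with frequency $\nu$, and put $x:=\Omega'/\nu$. For $m=0$ we have $|\mu|=1$. For $m\ne0$,
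$$|\mu|A_v=\frac{\delta|x|}{|m||m-x|}\le\delta\Big(\frac1{|m|}+\frac1{|m-x|}\Big).$$
If the two blocks agree, $x$ is an integer different from $m$. Otherwise Lemma 5.2(2) applies. As $\log M\le Ck$ and the epoch has at most $Ck^{13}$ blocks, we get
$$\sum_{v,v'}|\mu|A_vM\delta\lesssim\delta^{2/3}M\delta\lesssim\delta^{1/6}.\tag{6.3}$$
So the total error is negligible.

These components also satisfy the bounds in (1). By (6.3),
$$\sum|w_{v,v'}^{(n)}|^2\lesssim\delta^{1/6}(M\omega)^{2n}\qquad(0\le n\le3),$$
and $M^3\le C\omega^{-1/20}$ by (5.2). Further,
$$|w_{v,v'}|^2=|\mu|\big(\theta^2|\beta|^2+\theta^{-2}|\beta'|^2\big)+2\mu\operatorname{Re}(\bar vv').$$
The second derivative of the first summand is $\lesssim|\mu|A_vM\delta\omega^2$. The last summand vanishes unless the blocks agree. In that case $|\mu|\le C$ and $|\mu|m^2\le CM$, so its second derivative is $\lesssim A_vM\delta\omega^2$. The sum of these bounds is $\lesssim\delta^{1/6}\omega^2$.

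*Step 3: resonant terms.* By Lemma 5.2(2), $\Omega=\Omega'\ne0$ occurs only within one block. For $(p,q)=(y,y)$, these terms vanish. For $(p,q)=(\tilde a,\xi)$, they add up to
$$\nu\Pi^{(1)}\big|[\chi e^{\mathrm i\nu\cdot}]\big|^2+\nu\Pi^{(2)}\big|[\chi e^{2\mathrm i\nu\cdot}]\big|^2,$$
where $\Pi^{(n)}$ is the mean of $a(z_k+\delta W,0)$ times the derivative of the $n$-th harmonic of $\delta W$. Thus $\Pi^{(1)}=\Pi_k$. Since $a(z_k+\delta W,0)\,\delta W'$ is the derivative of a periodic function, $\Pi^{(2)}=-\Pi_k$.

For the $j$-th block of period $k$, include two stores in $w$:

- one with pulse $\chi e^{\mathrm i\nu\cdot}$ and content $\nu\Pi_k\mathbf 1_{[-jT_k,\,0]}$,
- one with pulse $\chi e^{2\mathrm i\nu\cdot}$ and content $\nu\Pi_k\mathbf 1_{[0,\,(k^{12}+1-j)T_k]}$.

By Lemma 5.1, adding their defects moves the first resonant term to the slot $I_k^-$ and the second to $I_k^+$. The sum over the blocks of period $k$ becomes $\frac{\mathcal E_k}{T_k}(R_k^--R_k^+)$, where, with $n_-:=1$, $n_+:=2$ and $\chi_\pm:=\chi_{I_k^\pm}$,
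$$R_k^\pm=[\chi_\pm]^2+2\chi_\pm(s)\chi_\pm(t)\big(1-\phi_k(n_\pm2^{-k}(s-t))\big).$$

We compare these functions with
$$\widehat R_k^-:=\int_{I_k^-}[g_k^\tau]^2d\tau,\qquad\widehat R_k^+:=\int_{I_k^+}[g_{k-1}^\tau]^2d\tau.$$
All four lie between $0$ and $C\kappa^2$. Suppose that $s$ or $t$ is in an edge cell of $I_k^\pm$ or of an adjacent slot. Then $\mathcal E_k/T_k\lesssim\delta_k^22^{-k}$ is at most the value of $\gamma_0$ at that time. This holds even in the preceding epoch, where the value is at least $\delta_k^{6/7}2^{-k-1}$.

Otherwise each of $s,t$ is either in a non-edge cell of $I_k^\pm$ or at distance more than $2^k$ from $I_k^\pm$. If neither is in $I_k^\pm$, then $R_k^\pm=\widehat R_k^\pm=0$. If exactly one is, both functions equal $1$. If both are, then by Lemma 5.2(1) and $2N_k\le2^k$,
$$|R_k^\pm-\widehat R_k^\pm|=2\big|(\phi-\phi_k)(n_\pm2^{-k}(s-t))\big|\le Ck^{-2}\kappa^2.$$
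So the error made by replacing all $R_k^\pm$ with $\widehat R_k^\pm$ is negligible.

*Step 4: connecting the periods.* For each $k\ge k_0-1$, include the store with pulse $g_k$ and content $e_k$, where $e_k(-\infty)=0$ and
$$e_k'=\frac{\mathcal E_{k+1}}{T_{k+1}}\mathbf 1_{I_{k+1}^+}-\frac{\mathcal E_k}{T_k}\mathbf 1_{I_k^-}-\Gamma\,\mathbf 1_{\text{period }k}.$$
For $k=k_0-1$, only the first term is present. For $k\ge k_0$, the content rises to $\mathcal E_{k+1}$ and then decreases to $0$, so it is nonnegative. By Lemma 5.1, all terms $\widehat R_k^\pm$ cancel, and we arrive at
$$E(s,t)=-\sum_{k\ge k_0}\int_{\text{period }k}\Gamma(\tau)[g_k^\tau]^2d\tau+\text{negligible}.\tag{6.4}$$

Keep only the cell containing $s$, or only that containing $t$, in this sum. By (5.1), the sum is at least $c(\Gamma(s)+\Gamma(t))\kappa^2$. Together with (5.3), this gives (2).

On a bounded time interval, only finitely many components are nonzero, so $w$ is smooth. In period $k$, the stores from Step 3 have total squared norm at most $4\mathcal E$. At most three stores from Step 4 are nonzero there, each of squared norm at most $2\mathcal E$. The $n$-th derivative of the orthogonal sum of all stores has norm $\lesssim\omega^n$. By the second identity in Lemma 5.1 and by (5.3), the stores contribute $o(\omega^2)$ to $\frac d{dt}\langle w,\dot w\rangle$. With Step 2, this proves (1).

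Every component vanishes in the far past, and $\pi(s)\to0$ as $s\to-\infty$. Hence $\pi(t)=\lim_{s\to-\infty}E(s,t)$. Now (3) follows from (6.4), because $\Gamma$ has comparable values on adjacent cells. Finally, the store with pulse $g_{k_0-1}$ vanishes before period $k_0$ and has squared norm at least $\mathcal E$ in its last cell. This gives (4). □

## 7. Passing to discrete time

*Proof of Proposition 4.5.* We sample the curves of Section 6 at times $t_0<t_1<\dots<t_n$. Here $t_0$ is arbitrarily far in the past, and we stop on reaching the last cell. A subscript $i$ on a function of time denotes its value at $t_i$. The points are
$$Y_i:=(\xi_i,u_i),\qquad u_i:=(y_i+\eta_i,w_i,\zeta_i)\in\mathbb R\oplus\ell_2\oplus\mathbb R\cong\ell_2.$$
The correction $\eta_i$ compensates for the smoothing of $a$, and $\zeta_i$ keeps $Y_i$ close to the zero set of $\Phi$. Put
$$\sigma_i:=\Phi(Y_i),\quad\lambda_i:=\lambda(\xi_i,\sigma_i),\quad a_i:=a(\xi_i,\sigma_i),\quad r_i:=a_i-\tilde a_i,\quad Z_i:=(a_i,u_i),$$
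so that $\nabla\Phi(Y_i)=\lambda_iZ_i$. Write $\mathsf dF_i:=\Delta F_i/\lambda_i$. Start with $\eta_0=0$ and with $\zeta_0>0$ chosen so that $\sigma_0=0$. For $i\ge1$, we require
$$\Delta t_i=\lambda_i,\qquad\mathsf d\eta_i=-\omega_i(\eta_i+r_i),\qquad\langle Z_i,\Delta Y_i\rangle=0.\tag{7.1}$$

*Step 1: solving the recursion.* We show by induction that (7.1) has a solution with $\zeta_i>0$ and
$$|\Delta Y_i|\le\omega_i^{9/10},\qquad|\sigma_i|\le\omega_i^{1/2},\qquad|\eta_i|\le\max_{l\le i}|r_l|.\tag{7.2}$$
By (6.1), these bounds imply $|r_i|,|\eta_i|\lesssim\delta^{13/6}$. They also give $|u_i|=r_*+o(1)$, and hence $|\zeta_i-r_*|\le C\mathcal E$.

Given the data at $i-1$, put $\lambda_*:=\lambda(0,0)$ and let $(\Delta t_i,\Delta\eta_i,\Delta\zeta_i)$ range over the box
$$\lambda_*/2\le\Delta t_i\le2\lambda_*,\qquad|\Delta\eta_i|\le\omega_{i-1},\qquad|\Delta\zeta_i|\le\tfrac12\omega_{i-1}^{9/10}.$$
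On this box, the first bound in (7.2) holds, $\sigma_i=o(1)$, and $\zeta_i\ge r_*/2$. Consider the continuous map with values
$$\Big(\lambda_i,\ -\lambda_i\omega_i(\eta_i+r_i),\ -\zeta_i^{-1}\big(a_i\Delta\xi_i+(y_i+\eta_i)\Delta(y+\eta)_i+\langle w_i,\Delta w_i\rangle\big)\Big).$$
Its components are $\lambda_*+o(1)$, $o(\omega)$ and $O(\omega^{19/20})$. So it maps the box into itself, and Brouwer's theorem gives a solution of (7.1).

The number $\eta_i$ is a convex combination of $\eta_{i-1}$ and $-r_i$, which gives the third bound in (7.2). Since $\langle\nabla\Phi(Y_i),\Delta Y_i\rangle=0$ and $\nabla\Phi$ is Lipschitz, $|\Delta\sigma_i|\le C\omega_i^{9/5}$. By (5.2), period $k$ contains at most $2^{11k/10}$ sampling times. So in period $k$,
$$|\sigma_i|\le C\sum_{l\ge k}2^{-7l/10}\le\omega_i^{1/2}.$$
This completes the induction.

From now on, $[\,\cdot\,]$ and $\kappa$ refer to times $t_i<t_j$ with $i\ge1$. By the last equation in (7.1),
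$$\langle[\nabla\Phi(Y)],[\Delta Y]\rangle=-\lambda_i\lambda_j\big(\langle Z_i,\mathsf dY_j\rangle+\langle Z_j,\mathsf dY_i\rangle\big)=\lambda_i\lambda_j\langle[Z],[\mathsf dY]\rangle.\tag{7.3}$$
We must show that the last inner product is negative.

*Step 2: replacing differences by derivatives.* We have
$$|\Delta\lambda_i|+|\Delta a_i|\le C(|\Delta\xi_i|+|\Delta\sigma_i|)\lesssim\delta^{2/3}\omega.$$
For $F\in\{\xi,y,w\}$, consider
$$\mathrm{err}_i:=\mathsf dF_i-\dot F_i=\int_0^1\big(\dot F(t_i-\theta\lambda_i)-\dot F(t_i)\big)d\theta.$$
The bounds on the second and third derivatives of $F$ and on $\Delta\lambda_i$ give
$$|\mathrm{err}_i|\le C\omega^{39/20},\qquad|\Delta\mathrm{err}_i|\le C\omega^{59/20}.\tag{7.4}$$
Thus $|[\mathrm{err}]|\le C\omega^{39/20}\kappa$. On the other hand, $|[a]|$, $|[y+\eta]|$ and $|[w]|$ are at most $C\omega^{-1/20}\kappa$. The products are at most $C\omega^{19/10}\kappa^2$, which is negligible by (5.2). Up to a negligible term, therefore,
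$$\langle[Z],[\mathsf dY]\rangle=E(t_i,t_j)+\big([r][\dot\xi]+[y][\mathsf d\eta]+[\eta][\dot y]+[\eta][\mathsf d\eta]\big)+[\zeta][\mathsf d\zeta].\tag{7.5}$$

*Step 3: the middle term in (7.5) is negligible.* By (7.1),
$$[r][\dot\xi]+[y][\mathsf d\eta]=[r][\dot\xi-\omega y]+[\omega](r_iy_j-r_jy_i)-[y][\omega\eta].$$
The first summand on the right is negligible. Indeed, $|[r]|\le C\kappa$, while $\dot\xi-\omega y$ is supported on the ramps, with size $\lesssim\delta^{2/3}\omega$ and derivative $\lesssim\delta^{2/3}\omega^2$. The second summand vanishes for $\kappa<1$, since $y=0$ in and next to the cells where $\omega$ varies. For $\kappa=1$, it is $\lesssim\delta^{19/6}\omega$ in absolute value. Also
$$|[y][\omega\eta]|+|[\eta][\dot y]|\lesssim\delta^{19/6}\omega\kappa^2.$$

For the last term, we have $|[r]|\lesssim\delta\kappa$ unless $t_j$ is in an edge cell. This follows from the remark after (6.1) if $\kappa<1$, and from $|r|\lesssim\delta^{13/6}$ if $\kappa=1$. Hence $|[\eta][\mathsf d\eta]|\lesssim\delta^{19/6}\omega\kappa^2$, with $\delta^{13/6}$ in place of $\delta^{19/6}$ if $t_j$ is in an edge cell. As $19/6>22/7$, all these terms are negligible.

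*Step 4: the last coordinate.* By (7.1), $\zeta_i\,\mathsf d\zeta_i=-\hat\pi_i$, where
$$\hat\pi_i:=a_i\,\mathsf d\xi_i+(y_i+\eta_i)\,\mathsf d(y+\eta)_i+\langle w_i,\mathsf dw_i\rangle.$$
By (7.4) and the bounds just used,
$$\hat\pi_i-\pi_i=r_i\dot\xi_i+y_i\,\mathsf d\eta_i+\eta_i\dot y_i+\eta_i\,\mathsf d\eta_i+O(\omega^{39/20})=O(\gamma_0(t_i)).$$
Proposition 6.1(3) now gives $|\mathsf d\zeta_i|\le C\Gamma_i$.

In one step, the first two summands of $\hat\pi_i$ change by $\lesssim\delta^{4/3}\omega^2$. The third changes by $o(\omega^2)$, by Proposition 6.1(1) and (7.4). Since $\Gamma=o(\omega)$, it follows that $|\Delta\mathsf d\zeta_i|=o(\omega^2)$.

For $\kappa<1$, we thus have $|[\zeta]|\le C\Gamma_j\kappa/\omega$ and $|[\mathsf d\zeta]|=o(\omega)\kappa$. For $\kappa=1$, we have $|[\zeta]|\le C\mathcal E$ and $|[\mathsf d\zeta]|\le C(\Gamma_i+\Gamma_j)$. In both cases,
$$|[\zeta][\mathsf d\zeta]|\le(C\mathcal E+o(1))(\Gamma_i+\Gamma_j)\kappa^2.$$

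*Step 5: conclusion.* By (7.5), Proposition 6.1(2) and (5.3),
$$\langle[Z],[\mathsf dY]\rangle\le(-c+C\mathcal E+o(1))(\Gamma_i+\Gamma_j)\kappa^2.$$
Fix $\mathcal E$ small and then $k_0$ large, independently of $t_0$. The right-hand side is then negative, and (7.3) gives the required inequalities. The points $Y_i$ are bounded independently of $t_0$.

Let $l$ be the last index with $t_l$ before period $k_0$. Then $n-l$ is at most a constant $C'$ independent of $t_0$, while $|Y_n-Y_l|\ge\sqrt{\mathcal E}$ by Proposition 6.1(4). So $|\Delta Y_i|\ge\sqrt{\mathcal E}/C'$ for some $i>l$, and we end the sequence there. As $l\to\infty$ for $t_0\to-\infty$, the proposition follows. □

This completes the proof of Theorem 2.3.

## 8. Special cases

**Corollary 8.1.** *Let $X$ be reflexive and infinite-dimensional.*

1. *If $X$ is not isomorphic to a Hilbert space, there is no admissible $f$ whose resolvents have a uniform rate of asymptotic regularity.*
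2. *Let $X$ be uniformly convex and uniformly smooth, and let $1<q<\infty$. The resolvents relative to $\|\cdot\|^q/q$ have such a rate if, and only if, $q=2$ and $X$ is a Hilbert space.*

*Proof.* The quadratic part of an admissible quadratic function is the square of an equivalent Hilbert norm. This gives (1). The function in (2) is admissible [17, Section 3.7], and it is quadratic only in the case stated. □

**Corollary 8.2.** *Let $f$ be admissible and nonquadratic on $\ell_2$. The resolvents relative to the restrictions of $f$ to $\mathbb R^d$ have a uniform rate of asymptotic regularity for each $d$, but no such rate which is independent of $d$.*

*Proof.* The first claim is Proposition 3.1. By Section 4, $f$ has late steps. Strictness is an open condition, so the chains can be taken to consist of finitely supported vectors. Now apply the proof of Lemma 4.2 in $\mathbb R^d$. □

Examples are $\frac12|x|^2+x_1^4$ and $\frac12|x|^2+\frac14|x|^4$.

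*Remark 8.3.* The operators in our counterexamples depend on the length of the chain and are general maximal monotone extensions. The negative results make no claim about smaller classes, such as subdifferentials or normal cones.

## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[2] C. Bargetz and E. Medjic. On the rate of convergence of iterated Bregman projections and of the alternating algorithm. arXiv:1905.00605.

[3] H.H. Bauschke, J.M. Borwein, and P.L. Combettes. Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization*, 42:596–636, 2003.

[4] H.H. Bauschke, X. Wang, and L. Yao. General resolvents for monotone operators: characterization and extension. In *Biomedical Mathematics*, pages 57–74. Medical Physics Publishing, 2010.

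[5] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel Journal of Mathematics*, 29:329–345, 1978.

[6] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. In *Advances in Neural Information Processing Systems 37*, 2024.

[7] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, and T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Inventiones Mathematicae*, 181:39–113, 2010.

[8] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research*, 18:202–226, 1993.

[9] G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM Journal on Optimization*, 30:1905–1921, 2020.

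[10] U. Kohlenbach. On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces. *Israel Journal of Mathematics*, 216:215–246, 2016.

[11] U. Kohlenbach, L. Leuştean, and A. Nicolae. Quantitative results on Fejér monotone sequences. *Communications in Contemporary Mathematics*, 20:1750015, 2018.

[12] J.M. Manley and H.E. Rowe. Some general properties of nonlinear elements. Part I: General energy relations. *Proceedings of the IRE*, 44:904–913, 1956.

[13] V.D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Lecture Notes in Mathematics 1200. Springer, 1986.

[14] N. Pischke and U. Kohlenbach. Effective rates for iterations involving Bregman strongly nonexpansive operators. Version of November 25, 2024.

[15] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149:75–88, 1970.

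[17] C. Zălinescu. *Convex Analysis in General Vector Spaces*. World Scientific, 2002.

[18] T. Tao. Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *Journal of the American Mathematical Society*, 29:601–674, 2016.

## Appendix

*Proof of Lemma 4.4.* Let $\mu$ be the image of the signed measure $-\sin\theta\,d\theta/2\pi$ under $W(\theta)=\cos\theta+\sin2\theta$. It has total mass zero, and the substitution $\theta\mapsto\pi-\theta$ shows that it is even. Also
$$\int x^2d\mu(x)=-\frac1{2\pi}\int_0^{2\pi}\sin^22\theta\,d\theta=-\frac12.$$
Hence $-4\mu=\psi''$ for an even, continuous, compactly supported $\psi$ with $\int\psi=1$. Put $h_\delta(x):=\int h(x+\delta s)\psi(s)\,ds$. On compact subintervals, $h_\delta$ is of class $C^3$, satisfies $|h_\delta-h|\le C\delta^2$, and
$$-\frac\delta{2\pi}\int_0^{2\pi}h'(x+\delta W(\theta))\sin\theta\,d\theta=-\frac{\delta^3}4h_\delta'''(x).\tag{A.1}$$
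The left-hand side is $O(\delta^2)$ since $h'$ is Lipschitz. It changes sign if $W$ is replaced by $\cos\theta-\sin2\theta$.

Let $\Delta_d^3h(x):=h(x+3d)-3h(x+2d)+3h(x+d)-h(x)$. As $h$ is not quadratic, some such difference is nonzero. By the sign symmetry, we may assume that it is positive. The identity
$$\frac{\Delta_{2d}^3h(x)}{(2d)^3}=\frac18\sum_{l=0}^3\binom3l\frac{\Delta_d^3h(x+ld)}{d^3}$$
yields nested intervals $[x_d,x_d+3d]$, for $d=d_0,d_0/2,\dots$, with $\Delta_d^3h(x_d)\ge cd^3$. Let $\xi_*$ be their common point.

Given a small $\delta$, choose such a $d$ in $[C_1\delta^{2/3},2C_1\delta^{2/3}]$, where $C_1$ is a large constant. Then
$$\Delta_d^3h_\delta(x_d)\ge cd^3-8C\delta^2\ge cd^3/2.$$
By the mean value theorem, $h_\delta'''(\xi_*+z)\ge c/2$ for some $|z|\le3d$. The claim follows from (A.1), with $W(\theta)=\cos\theta-\sin2\theta$. □

*Proof of Lemma 5.2.* We have $\phi(\ell)=\int_0^\infty\cos(\Omega\ell)\,q(\Omega)\,d\Omega$ for the probability density $q:=|\hat g|^2/\pi$. This density decays rapidly, and $q(\Omega)\le C\Omega^2$ because $g$ is odd. Choose the $\Omega_{k,j}$ independently, with density proportional to $q(\Omega)/\Omega$ on $[1/k,k]$. For large $k$, these densities are uniformly bounded, $c\le\mathbb E\Omega\le C$, and
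$$\left|\frac{\mathbb E\,\Omega(1-\cos\Omega\ell)}{\mathbb E\,\Omega}-(1-\phi(\ell))\right|\le Ck^{-3}\min\{1,\ell^2\}.$$

The variable $\Omega(1-\cos\Omega\ell)/\min\{1,\ell^2\}$ takes values in $[0,2k^3]$ and is $Ck^4$-Lipschitz in $\ell$. By Hoeffding's inequality, the average of its $k^{12}$ samples deviates from the mean by more than $k^{-2}$ with probability at most $2e^{-k^2/2}$. The same holds for $\Omega$ itself. Take a union bound over a $k^{-6}$-net of $[-2^k,2^k]$ and over $k$. This shows that (1) holds with probability tending to $1$ as $K\to\infty$.

For (2), condition on $\nu_{k,j}$. Then $n\nu_{k',j'}/\nu_{k,j}=R\,\Omega_{k',j'}$ for a fixed $R>0$. This variable has density at most $C/R$ and takes values in $(0,Rk']$. At most $2Rk'$ nonzero integers lie within $1/2$ of that interval. So (2) fails for a given pair with probability at most $C6^K6^{-30K}$. There are at most $C6^{26K}$ pairs, so (2) also holds with probability tending to $1$. □
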